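# EXACT-LIKELIHOOD COLLAPSE IN MIXTURE DISTILLATION: THRESHOLDS UNDER BOUNDED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-step masked diffusion student can couple tokens by drawing each step from a mixture of $M\ge2$ factorized kernels. The analysis of MLD3 shows that exact maximum likelihood then improves on the best factorized step for every dependent target. We determine how much of this guarantee survives when the router weights are kept away from zero. For a single step with a $d$-wise independent target, we prove that no mixture with all weights at least $\tau$ improves on the product of the marginals once $d\ge\max\{M+1,\,C\log(1/\tau)\}$, where $C$ is a large absolute constant. The gain is exactly zero, whatever the length, vocabulary, and total correlation. For $\tau<1/M$, the term $M+1$ is exact and the logarithmic term is optimal up to $C$. An entropy regularizer of strength $0<\beta\le1$ causes the same collapse once $d\ge\max\{M+1,\,C\log(M/\beta)\}$. With a free router and $d\ge C$, the gain is at most $Me^{-d/C}$. For every $M\ge3$, a collapsed student with positive weights is a local minimum exactly when the target is $(M+1)$-wise independent.

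## 1 Introduction

A masked diffusion model that takes few steps must reveal many tokens at once. If it draws them independently, its divergence from the teacher's transition $q$ is at least the total correlation $\mathrm{TC}(q)$. Mixture students try to pass this barrier by sharing a latent variable among the positions (Hayakawa et al., 2024; Ahmed et al., 2026).

Whether the latent is used depends on the loss. The authors of MLD3 (Anonymous, 2026) prove that a convexity surrogate always has a factorized optimum. They replace it by the exact likelihood of a finite mixture, and their Theorem 2(iii) shows that this objective goes strictly below $\mathrm{TC}(q)$ whenever $\mathrm{TC}(q)>0$. Their Proposition 2 shows that a student with identical components can descend if some pair of positions is dependent.

These guarantees leave a gap. The strict improvement is obtained by adding a component whose weight may be arbitrarily small, whereas MLD3 trains with a regularizer that keeps the weights balanced. Neither the size of the improvement nor the effect of higher-order dependence is settled. We therefore ask:

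*Which dependence can a balanced mixture of $M$ components exploit, even with an exact likelihood and a perfect optimizer?*

The answer depends on the size of the smallest dependent set of positions. Our **main contributions** are the following.

1. For large $M$ and a weight floor $e^{-M/C}\le\tau<1/M$, the factorized student is globally optimal if and only if the target is $(M+1)$-wise independent. For smaller floors, we determine the worst-case threshold up to a constant factor.
2. On $d$-wise independent targets with $d\ge C$, a free router gains at most $Me^{-d/C}$ nats over the whole sequence. The general bound of Ahmed et al. (2026) for $L$ positions is $(L-1)\log M$.
3. For every $M\ge3$, we characterize the targets on which a collapsed student with positive weights is a local minimum.
4. We give an explicit target that collapses at the hyperparameters of MLD3, and a teacher whose steps have large total correlation but admit almost no gain.

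## 2 Preliminaries and Background

### 2.1 Mixture kernels

**Notation.** We fix the state from which a step starts. The target $q$ is a distribution on $L$ positions over a finite alphabet, which may include the mask symbol. Its marginals are $q_i$, their product is $\Pi$, and $\mathrm{TC}(q)=\mathrm{KL}(q\|\Pi)$. Logarithms are natural unless a base is shown.

A student $\theta=(w,P^1,\dots,P^M)$, with $M\ge2$, consists of router weights $w$ and product distributions $P^k=\prod_iP_i^k$. Its kernel is $p=\sum_kw_kP^k$. This is the family $\mathcal F_M$ in which the theory of MLD3 is stated. We call $\theta$ *collapsed* if every $P^k$ equals $\Pi$.

**Objectives.** The exact objective is $\mathcal L(\theta)=\mathbb E_q[-\log p]$. We measure a student by its *gain* over the best factorized kernel,
$$\Gamma(\theta)=\mathbb E_q\log\frac p\Pi=\mathrm{TC}(q)-\mathrm{KL}(q\|p).$$
The regularized objective is $\mathcal L_\beta(\theta)=\mathcal L(\theta)-\beta\,\mathrm H(w)$.

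### 2.2 Bounded independence

The target is *$d$-wise independent* if every set of at most $d$ positions is mutually independent under $q$. The marginals are arbitrary. For example, *parity on $n$ bits*, the uniform distribution on $\{x\in\{\pm1\}^n:\prod_ix_i=1\}$, is $(n-1)$-wise independent. Such targets need not be close to $\Pi$, as Section 4.3 shows.

## 3 Collapse of the Exact Objective

Throughout, $C$ is a sufficiently large absolute constant. It does not depend on $M$, the length, the alphabet, or the marginals.

### 3.1 Routers with a weight floor

**Theorem 1 (Global collapse).** *Let $0<\tau\le1/M$, and let $q$ be $d$-wise independent with*
$$d\ge\max\{M+1,\;C\log(1/\tau)\}.$$
*Every student with $\min_kw_k\ge\tau$ satisfies $\mathrm{KL}(q\|p)\ge\mathrm{TC}(q)$, with equality if and only if $p=\Pi$.*

The proof is in App. B.5. The next result shows that the term $M+1$ cannot be lowered.

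**Theorem 2 (Escape).** *Fix positive weights $w$. Suppose that $q$ is not $M$-wise independent, or that $w$ is nonuniform and $q$ is not $(M+1)$-wise independent. Then there are students with weights $w$, components arbitrarily close to $\Pi$, and $\Gamma>0$.*

The proof is in App. B.2. Let $d^*(M,\tau)$ be the least $d$ such that, for every $d$-wise independent target of any length and alphabet, $\Pi$ is optimal among students with all weights at least $\tau$.

**Corollary 1 (Threshold).** *If $e^{-M/C}\le\tau<1/M$, then $\Pi$ is optimal among students with all weights at least $\tau$ if and only if $q$ is $(M+1)$-wise independent. For all $0<\tau<1/M$,*
$$\max\{M+1,\lfloor\log_2(1/\tau)\rfloor\}\le d^*(M,\tau)\le\max\{M+1,\lceil C\log(1/\tau)\rceil\}.$$

*Proof.* Since $\tau<1/M$, nonuniform weights are admissible. Theorems 1 and 2 give the equivalence, the upper bound, and $d^*\ge M+1$. If $n=\lfloor\log_2(1/\tau)\rfloor>M+1$, Proposition 1 below gives $d^*\ge n$. □

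The first range of $\tau$ is nonempty once $M$ exceeds an absolute constant.

**Why the threshold is $M+1$.** After one step of expectation-maximization (EM), the deviations of the components from $\Pi$ average to zero, so they lie in a space of dimension $M-1$. Let $\varepsilon_1\ge\varepsilon_2\ge\cdots$ be their sizes at the different positions. The first $M$ deviations cannot be mutually orthogonal unless one vanishes. The mixture therefore creates false pairwise correlations, at a cost of order $\varepsilon_{M-1}^2\varepsilon_M^2$. An interaction among $M+2$ positions earns only about $\varepsilon_1\cdots\varepsilon_{M+2}$, which is smaller.

This comparison is local and ignores the number of interactions. Most of the proof goes into making it global and uniform in the length and the alphabet.

**Corollary 2 (Superadditivity of information).** *Let $X\sim q$ satisfy the hypothesis of Theorem 1. Let $Z$ be jointly distributed with $X$ and take $M$ values, each with probability at least $\tau$. Then $\sum_i\mathrm I(Z;X_i)\le\mathrm I(Z;X)$.*

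*Proof.* Let $w$ be the law of $Z$ and $P_i^k$ the law of $X_i$ given $Z=k$. Convexity of the divergence gives $\sum_i\mathrm I(Z;X_i)-\mathrm I(Z;X)\le\Gamma(\theta)$ (Anonymous, 2026, Proposition 7). Apply Theorem 1. □

### 3.2 Free and regularized routers

**Theorem 3 (Routers without a floor).** *Let $q$ be $d$-wise independent.*

*(i) If $d\ge C$, every student has $\Gamma\le Me^{-d/C}$.*

*(ii) If $0<\beta\le1$ and $d\ge\max\{M+1,\,C\log(M/\beta)\}$, every minimizer of $\mathcal L_\beta$ has uniform weights and $p=\Pi$.*

The proofs are in App. B.4 and B.5. By part (i), any fixed gain requires exponentially many components in $d$.

**Relation to MLD3.** Part (ii) remains true after adding any loss term that the uniform collapsed student minimizes. This covers the entropy of the batch-averaged router in the MLD3 objective. It also covers the auxiliary marginal loss whenever the teacher's one-shot prediction has the marginals of $q$.

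### 3.3 Local minima

**Theorem 4 (Local collapse).** *Let $M\ge3$. A collapsed student with positive weights is a local minimizer of $\mathcal L$, jointly in the weights and the components, if and only if $q$ is $(M+1)$-wise independent.*

The proof is in App. B.3. When $q\ne\Pi$, these minima are not global, by Theorem 2(iii) of Anonymous (2026). For eight components, a dependent set of nine positions permits an arbitrarily small improving move. Dependence that first appears on ten positions does not.

## 4 Examples

### 4.1 The exponential scale is necessary

**Proposition 1.** *For parity on $n$ bits and $M-1\le2^{n-2}$, some student has all weights at least $2^{-n}$ and $\Gamma\ge(M-1)2^{-n}/10$.*

*Proof.* Give weight $2^{-n}$ to each of $M-1$ distinct point masses in the support of $q$, and the remaining weight to $\Pi$. With $x=(M-1)2^{-n}\le1/4$,
$$\Gamma=(1-2x)\log(1-x)+2x\log(2-x)\ge-x+2x\log(7/4)\ge x/10.\qquad\square$$

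### 4.2 Collapse at the hyperparameters of MLD3

The constant $C$ is too large to be informative at practical sizes, so we treat one case directly. MLD3 uses up to eight components and a regularization weight of $0.1$. Its four-step WikiText-103 student reveals about 32 positions per step.

**Proposition 2.** *Let $M=8$ and $\beta\ge0.1$, and let $q$ be parity on $L\ge32$ bits. Every minimizer of $\mathcal L_\beta$ has uniform weights and $p=\Pi$.*

The proof is in App. B.6.

### 4.3 Large total correlation does not imply a gain

Anonymous (2026) propose the *relative dependence* $\mathrm{TC}(q)/\sum_i\mathrm H(q_i)$ as a diagnostic for when a mixture will help. It is computed for a teacher that reveals a fixed set of positions in $T$ fixed groups. Their four-step estimates are at most $0.41$.

**Proposition 3.** *Let $L=Td$ and let $V\ge L$ be prime. There is a data distribution on $\mathbb F_V^L$ and a factorized teacher, exact on every state consistent with the data, with the following property. If the teacher starts from the all-mask state and reveals $T$ groups of $d$ positions, its transition $q$ is $d$-wise independent, has relative dependence $1-1/T$, and has $\mathrm{TC}(q)=(L-d)\log V$.*

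*Proof.* The data are the values of a uniformly random polynomial of degree less than $d$ at $L$ distinct points. With fewer than $d$ visible tokens, the teacher predicts uniformly. Otherwise it interpolates from the $d$ leftmost visible tokens. The first group is uniform and determines all later groups, so $q$ is the data distribution. Any $d$ positions are uniform and independent, and $\mathrm H(q)=d\log V$. □

For $T=4$, the relative dependence is $0.75$. Yet for fixed $M$ and large $L$, Theorem 3 makes the best gain exponentially small in $L$, and zero under any fixed regularizer $0<\beta\le1$.

## 5 Conclusion

An exact likelihood does not by itself prevent collapse. With a floor on the weights or an entropy regularizer, the optimum is factorized on all targets of sufficiently high independence order. For large $M$ and floors in $[e^{-M/C},1/M)$, that order is exactly $M+1$.

The results concern the population loss of one step, and we do not claim that natural data have high independence order. For exactly uniform or regularized routers, we leave open the boundary case in which the smallest dependent set has $M+1$ positions. We also do not determine the global threshold for small $M$.

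# APPENDIX

## A Related work

**Limits of mixture steps.** Ahmed et al. (2026) prove $\Gamma\le(L-1)\log M$. They also show that approximating $n$-bit parity within total variation $\varepsilon<1/3$ takes at least $(1-3\varepsilon)2^{n-1}$ components. These results exclude accurate approximation, whereas Theorem 1 excludes any improvement. The collapse theorem of Anonymous (2026) concerns the surrogate loss, and Theorem 4 extends their local analysis beyond pairwise dependence.

Chen and Moitra (2019) construct mixtures of $M$ products whose first nonuniform moment has order $\Omega(\sqrt M)$, and note the upper bound $M$ for the corresponding linear-algebra problem. Theorem 2 reaches order $M+1$ because the lower moments need only be small.

**Information under bounded independence.** Superadditivity of information is classical for independent variables. For $d$-wise independent variables and unrestricted $Z$, Wang and Gohari (2026) prove $\sum_i\lambda_i\mathrm I(Z;X_i)\le\mathrm I(Z;X)$ when $\lambda_i\in[0,1]$ and $\sum_i\lambda_i\le d$, and show that this region is optimal. Equal coefficients thus lose a factor $L/d$. Corollary 2 removes that loss for latents with at most $d-1$ values, each of probability at least $e^{-d/C}$.

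**Techniques.** Truncating products by elementary symmetric polynomials is a method from pseudorandomness (Gopalan and Yehudayoff, 2014; Gopalan et al., 2015), and we use the sharp inequality of Tao (2023). The method gives additive errors. Exact collapse needs an error proportional to a possibly tiny negative term, with only $M+1$ independent positions available. Our other tools are the EM inequality (Dempster et al., 1977), a weighted Welch (1974) bound, Helmert contrasts, the moment method of Bellare and Rompel (1994), and a stopping argument in the style of Hoffmann-Jørgensen (1974).

## B Proofs

### B.1 Notation and auxiliary lemmas

Unmarked expectations and norms are under $\Pi$, and functions are defined on its support. A function has *degree* at most $j$ if it is a sum of functions of at most $j$ positions each. If $q$ is $d$-wise independent, then $\mathbb E_qF=\mathbb EF$ for all $F$ of degree at most $d$. We may assume $L>d$, since otherwise $q=\Pi$ and all upper bounds on $\Gamma$ are immediate.

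We write $F=\sum_SF_S$ for the orthogonal Efron–Stein (1981) decomposition, and $F_{\ge j}=\sum_{|S|\ge j}F_S$. The elementary symmetric polynomials are $e_j$, and $e_{\le m}=\sum_{j=0}^me_j$.

Define $G(x)=x$ on $[0,1]$ and $G(x)=1+\log x$ on $[1,\infty)$. This function is increasing and concave, and for $x,y\ge0$,
$$1+\log x\le G(x)\le x,\qquad \max\{G(x+y),G(xy)\}\le G(x)+G(y),\qquad G(xy)\le\max(1,x)\,G(y).$$
For real $y$, put $g=1-y+y^2>0$. Since $(y+y^2)g=y+y^4\ge1-g$, we have $-\log g\le(1-g)/g\le y+y^2$. Hence, for $R\ge0$,
$$\log R\le G(Rg)-1+y+y^2.\tag{1}$$

We call a student *centered* if $\sum_kw_kP_i^k=q_i$ for all $i$.

**Lemma 1 (EM step).** *Let $\Gamma(\theta)>-\infty$, and put $\gamma_k=w_kP^k/p$ and $w'_k=\mathbb E_q\gamma_k$. Let $P'^k$ be the product of the marginals of $q\gamma_k/w_k'$, or $\Pi$ if $w'_k=0$. Then $\theta'$ is centered, and*
$$\Gamma(\theta')\ge\Gamma(\theta)+\mathrm{KL}(w'\|w)+\sum_kw'_k\,\mathrm{KL}(P'^k\|P^k).\tag{2}$$

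*Proof.* Centering follows from $\sum_k\gamma_k=1$. On the support of $q$, Jensen's inequality gives $\log(p'/p)\ge\sum_k\gamma_k\log\frac{w'_kP'^k}{w_kP^k}$. Take the expectation under $q$. □

For a centered student with positive weights, we write
$$r_i^k=\frac{P_i^k}{q_i}\le\frac1{w_k},\qquad a_i^k=r_i^k-1,\qquad v_i^k=\mathbb E(a_i^k)^2,\qquad R_k=\prod_ir_i^k,\qquad R=\sum_kw_kR_k.$$
Thus $\Gamma=\mathbb E_q\log R$. We order the positions so that $t_i=\sum_kw_kv_i^k$ is nonincreasing, and set
$$s=\sum_{i\ge M}t_i,\qquad\Lambda=s\,(t_{M-1}+s),\qquad\phi=\sum_kw_k\,e_2(a^k).$$
The function $\phi=\sum_{i<j}\phi_{ij}$ is the part of $R$ of degree exactly two, so $\mathbb E[R\phi]=\|\phi\|_2^2$.

**Lemma 2 (Pair correlations).** *For such a student, the following hold.*

*(i) $\|\phi\|_2^2\ge\Lambda/(2M)$.*

*(ii) If $r_i^k\le b$ and $\sum_iv_i^k\le v$ for all $i$ and $k$, then $\mathbb E[R\phi^2]\le(b+v)^2\|\phi\|_2^2$.*

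*(iii) If $s=0$ and $q$ is $(M-1)$-wise independent, then $\Gamma=-\mathrm{KL}(\Pi\|p)$.*

*Proof. Part (i).* Define positive semidefinite matrices by $(\Sigma_i)_{kl}=\sqrt{w_kw_l}\,\mathbb E[a_i^ka_i^l]$. Then $\operatorname{tr}\Sigma_i=t_i$ and $\|\phi_{ij}\|_2^2=\langle\Sigma_i,\Sigma_j\rangle\ge0$. By centering, every $\Sigma_i$ annihilates $(\sqrt{w_k})_k$.

Put $n=M-1$ and $t=t_n$. Scale the first $n$ matrices down to trace $t$, which can only decrease the inner products. The sum of all the matrices now has trace $nt+s$ and rank at most $n$, and each summand has squared Frobenius norm at most $t$ times its trace. Therefore
$$2\|\phi\|_2^2\ge\frac{(nt+s)^2}n-t(nt+s)=\frac{s(nt+s)}n\ge\frac\Lambda M.$$

*Part (ii).* Fix $k$, drop it from the notation, and put $n_{ij}=\|\phi_{ij}\|_2$. Expand $\mathbb E_{P^k}\phi^2$ over ordered pairs of index pairs, using that $\phi_{ij}$ has mean zero in each variable under $\Pi$. By Cauchy–Schwarz:

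- equal pairs contribute at most $b^2\|\phi\|_2^2$;
- pairs sharing one index contribute at most $b\sum_i\big(\sum_{j\ne i}n_{ij}\sqrt{v_j}\big)^2\le2bv\|\phi\|_2^2$;
- disjoint pairs contribute at most $\big(\sum_{i<j}n_{ij}\sqrt{v_iv_j}\big)^2\le v^2\|\phi\|_2^2$.

Add these bounds and average over $k$.

*Part (iii).* Here $R$ depends on at most $M-1$ positions, so $\mathbb E_q\log R=\mathbb E\log R$. □

**Lemma 3 (Products).** *Let $F=\prod_if_i(x_i)$ with complex factors. Then*
$$\|F_{\ge j}\|_2^2\le\sum_{|S|=j}\;\prod_{i\in S}\operatorname{Var}f_i\prod_{i\notin S}\mathbb E|f_i|^2.\tag{3}$$
*If $\sum_i\log\big(\mathbb E|f_i|^2/|\mathbb Ef_i|^2\big)\le\kappa$, then*
$$\|F_{\ge j}\|_2^2\le\|F\|_2^2\,(e\kappa/j)^j.\tag{4}$$
*For real mean-zero $a_i(x_i)$, even $\ell\ge2$, and $\rho>0$,*
$$\|e_j(a)\|_\ell\le\rho^{-j}\prod_i\big(1+2^\ell(\rho^2\mathbb Ea_i^2+\rho^\ell\mathbb Ea_i^\ell)\big)^{1/\ell}.\tag{5}$$

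*Proof.* We have $\|F_{S'}\|_2^2=\prod_{i\in S'}\operatorname{Var}f_i\prod_{i\notin S'}|\mathbb Ef_i|^2$. The term indexed by $S$ in (3) is the sum of these quantities over $S'\supseteq S$, which proves (3). For (4), use $1-1/x\le\log x$ and $e_j(u)\le(\sum_iu_i)^j/j!$ for $u\ge0$.

For (5), apply Cauchy's formula to $\prod_i(1+za_i)$ on $|z|=\rho$. In the expansion of $\mathbb E|1+za_i|^\ell$, the linear terms vanish, and $|za_i|^m\le|za_i|^2+|za_i|^\ell$ for $2\le m\le\ell$. □

### B.2 Escape: proof of Theorem 2

*Step 1 (a minimal interaction).* Let $\{1,\dots,n\}$ be a smallest dependent set. Choose $x^*$ with
$$\mu=q(X_1=x_1^*,\dots,X_n=x_n^*)-\prod_{i\le n}q_i(x_i^*)\ne0,$$
and put $f_i=\mathbf 1\{x_i=x_i^*\}-q_i(x_i^*)$. Then $\mathbb E_q\prod_{i\le n}f_i=\mu$, and every product over a nonempty proper subset has mean zero.

We use components $P_i^k=q_i(1+u_i(k)f_i)$ for $i\le n$, and $P_i^k=q_i$ elsewhere. These are distributions when the $u_i$ are small.

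*Step 2 (a nontrivial representation of $\Pi$).* For $j<M$, define the Helmert contrast
$$h_j(k)=\begin{cases}0,&k<j,\\-(w_{j+1}+\dots+w_M)/w_j,&k=j,\\1,&k>j.\end{cases}$$
It has mean zero under $w$, and $h_ih_j=h_j$ for $i<j$. Hence $\sum_kw_k\prod_{i\le j}(1+\alpha h_i(k)f_i)=1$ for every $j<M$. Fix a small $\alpha>0$.

*Step 3 (the case $n\le M$).* Take $u_i=\alpha h_i$ for $i<n$, and $u_n(k)=\varepsilon\mathbf 1\{k=M\}$. Then
$$p/\Pi=1+\varepsilon w_Mf_n\prod_{i<n}(1+\alpha f_i),\qquad\Gamma=\varepsilon w_M\alpha^{n-1}\mu+O(\varepsilon^2).$$
The gain is positive for small $\varepsilon$ of the appropriate sign.

*Step 4 (the case $n=M+1$).* Here $w$ is nonuniform, so we may label the components with $w_{M-1}\ne w_M$. Take $u_i=\alpha h_i$ for $i\le M-2$, and $u_i=\varepsilon h_{M-1}$ at the remaining three positions. With $m_j=\sum_kw_kh_{M-1}(k)^j$,
$$p/\Pi=1+\big[\varepsilon^2m_2\,e_2(f_{M-1},f_M,f_{M+1})+\varepsilon^3m_3f_{M-1}f_Mf_{M+1}\big]\prod_{i\le M-2}(1+\alpha f_i).$$
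Thus $\Gamma=\varepsilon^3m_3\alpha^{M-2}\mu+O(\varepsilon^4)$. Since $m_3=w_M(1-w_M^2/w_{M-1}^2)\ne0$, the gain can again be made positive. □

### B.3 Local collapse: proof of Theorem 4

If $q$ is not $(M+1)$-wise independent, apply Theorem 2 at nonuniform weights arbitrarily close to the given ones.

Conversely, let $q$ be $(M+1)$-wise independent. The EM map fixes the collapsed student and is continuous there. By (2), it suffices to prove $\Gamma\le0$ for nearby centered students. By Lemma 2(iii), we may assume $s>0$. Asymptotic notation refers to the approach to the collapsed student, where $t_1\to0$, and its constants may depend on $q$ and the given weights.

Write $\Delta=R-1=\sum_{S\ne\emptyset}\Delta_S$, where $\Delta_S=\sum_kw_k\prod_{i\in S}a_i^k$. Pointwise, $|\Delta_S|=O(\prod_{i\in S}\sqrt{t_i})$. Lemma 2(i) gives $t_{M-1}t_M=O(\|\phi\|_2^2)$. Since $M\ge3$,
$$|\Delta_S|=O\big(\sqrt{t_1t_{M-1}t_M}\big)=o(\|\phi\|_2)\quad\text{if }|S|\ge M,$$
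$$|\Delta_S|=O\big(\sqrt{t_1}\,t_{M-1}t_M\big)=o(\|\phi\|_2^2)\quad\text{if }|S|\ge M+2.$$
The second estimate gives $\mathbb E_q\Delta=o(\|\phi\|_2^2)$.

For $|S|\le M-1$, the product $\Delta_S\phi$ has degree at most $M+1$. The first estimate therefore gives $\mathbb E_q[\Delta\phi]=(1+o(1))\|\phi\|_2^2$. As $\mathbb E_q\phi^2=\|\phi\|_2^2$, Cauchy–Schwarz yields $\mathbb E_q\Delta^2\ge(1-o(1))\|\phi\|_2^2$. Finally, $\log(1+\Delta)\le\Delta-\Delta^2/4$ for small $\Delta$, so $\Gamma<0$. □

### B.4 Low-degree majorants

We use the following result (Tao, 2023, Theorem 1.1 and Remark 1.2). There is an absolute $C_0$ such that, for every real vector $a$ and all $1\le m<l$,
$$|e_l(a)|^{1/l}\le C_0\sqrt{m/l}\;\Theta,\qquad\Theta=\max\big(|e_m(a)|^{1/m},\,|e_{m+1}(a)|^{1/(m+1)}\big).\tag{6}$$
In this subsection and the next, $q$ is $d$-wise independent.

**Lemma 4 (Truncation).** *Let $a_i(x_i)$ be real with mean zero. Suppose that $m\ge2$, $d\ge2m+2$, and $\sum_i\log(1+\mathbb Ea_i^2)\le\kappa\le m$. For $W=|\prod_i(1+a_i)-e_{\le m}(a)|$, both $\mathbb EW^2$ and $\mathbb E_qG(W)^2$ are at most $(C_1\kappa/m)^m$, with $C_1$ absolute.*

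*Proof.* For $F=\prod_i(1+a_i)$ and $j\ge m$, (4) gives $\|F_{\ge j}\|_2^2\le(e^2\kappa/j)^j$. This bounds $\mathbb EW^2$. Since $e_m^2$ and $e_{m+1}^2$ have degree at most $d$, it also gives
$$\mathbb E_q\Theta^{2m}\le\mathbb Ee_m^2+(\mathbb Ee_{m+1}^2)^{m/(m+1)}\le2(e^2\kappa/m)^m.$$
It remains to show that $G(W)\le(4x)^m$, where $x=C_0\Theta$. If $x\le1/2$, then (6) gives $W\le\sum_{l>m}x^l\le x^m$. If $x>1/2$, then
$$W\le\sum_{l>m}2^{-l}(4x^2m/l)^{l/2}\le e^{mx^2},\qquad G(W)\le1+mx^2\le(4x)^m.\qquad\square$$

**Lemma 5 (Majorant).** *There is an absolute $c_1>0$ such that the following holds for all large $d$, with $\delta=e^{-c_1d}$. Let $A=\prod_{i\in I}r_i(x_i)$, where $r_i\ge0$ and $\mathbb Er_i=1$. There is a function $Q\ge0$ of the positions in $I$, of degree at most $d/10$, with*
$$\mathbb EQ\le1+\delta,\qquad\mathbb E_qG\big((A-Q)_+\big)\le\delta.$$
*If $\mathbb EA^3\le1/\delta$, then also $\|A-Q\|_1\le2\delta$ and $\|Q\|_3\le d^2(\mathbb EA^3)^{O(1)}$.*

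*Proof.* Put $b_i=\mathbb E\sqrt{r_i}$ and $h=\sum_i(1-b_i)$. We choose a small absolute $c_0$, and then a sufficiently small $c_1\le c_0$.

*Step 1 (the case $h\le c_0d$).* The set $J=\{i:b_i<1/2\}$ has at most $2c_0d$ elements. For $i\in I\setminus J$, put $a_i=\sqrt{r_i}/b_i-1$. Then $\sum\log(1+\mathbb Ea_i^2)=-2\sum\log b_i\le4c_0d$. With $m=\lfloor d/40\rfloor$, define
$$U=\prod_{i\in J}\sqrt{r_i}\prod_{i\in I\setminus J}b_i,\qquad T=U\,e_{\le m}(a),\qquad Q=(1+\delta)T^2.$$
For small $c_0$, the degree of $T$ is at most $d/20$, and the bound of Lemma 4 is at most $e^{-d}$. We have $\mathbb EU^2\le1$ and $\mathbb ET^2\le\mathbb EA=1$. The error $D=|\sqrt A-T|=UW$ satisfies
$$\mathbb ED^2\le e^{-d},\qquad\mathbb E_qG(D)\le\mathbb E_q[(1+U)G(W)]\le2e^{-d/2}.$$
Since $A\le Q+(2/\delta)D^2$, we obtain $\mathbb E_qG((A-Q)_+)\le8e^{-d/2}/\delta\le\delta$. Moreover, $\|A-Q\|_1\le\delta+2\|D\|_2\le2\delta$.

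*Step 2 (the case $h>c_0d$).* Take $Q=0$ and put $y_i=\max(\log\sqrt{r_i},-1)$. Then $y_i\le\sqrt{r_i}-1$ and $y_i^2e^{|y_i|}\le e^3(\sqrt{r_i}-1)^2$. Since $\mathbb E(\sqrt{r_i}-1)^2=2(1-b_i)$, the sum $Y=\sum_i(y_i-\mathbb Ey_i)$ satisfies
$$A\le e^{2(Y-h)},\qquad\mathbb Ee^{uY}\le e^{21u^2h}\quad(|u|\le1).$$
For even $n\le\min(d,h)$, take $u=\sqrt{n/h}$ in the inequality $Y^n\le(n/(eu))^n(e^{uY}+e^{-uY})$. This gives $\mathbb E_qY^n=\mathbb EY^n\le(C_2nh)^{n/2}$ for an absolute $C_2\ge1$.

If $Y\le h/2$, then $G(A)\le e^{-h}$. Otherwise $G(A)\le1+2Y\le(1+h)(2Y/h)^n$. Let $n$ be the largest even integer with $4C_2n\le c_0d/e$. Then
$$\mathbb E_qG(A)\le e^{-h}+(1+h)(4C_2n/h)^{n/2}\le e^{-c_0d}+8C_2n\,e^{1-n/2}\le\delta.$$

*Step 3 (bounded third moment).* Hölder's inequality gives $b_i^4\,\mathbb Er_i^3\ge1$. If $\mathbb EA^3\le1/\delta$, then $h\le\frac14\log\mathbb EA^3\le c_0d$, so Step 1 applies. For $i\notin J$,
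$$\mathbb Ea_i^2+\mathbb Ea_i^6\le4^6\,\mathbb E\big[(\sqrt{r_i}-1)^2+(\sqrt{r_i}-1)^6\big]\le4^6\,\mathbb E\big[(r_i-1)^2(r_i+2)\big]=4^6(\mathbb Er_i^3-1).$$
Equation (5) with $\rho=1$ and Bernoulli's inequality give $\|e_{\le m}(a)\|_6\le(m+1)(\mathbb EA^3)^{O(1)}$. Also $\mathbb EU^6\le\mathbb EA^3$, and $U$ is independent of $a$ under $\Pi$. The bound on $\|Q\|_3=(1+\delta)\|T\|_6^2$ follows. □

**Proof of Theorem 3(i).** The ratios $P_i^k/q_i$ have mean at most one. Adding nonnegative constants to make their means one can only increase $R$. Let $Q_k$ be the majorant of the resulting product $R_k$. Then
$$1+\log R\le G(R)\le\sum_kw_kQ_k+\sum_kG\big((R_k-Q_k)_+\big).$$
Consequently, every student satisfies
$$\Gamma\le(M+1)\,e^{-c_1d},\tag{7}$$
which proves the claim for large $C$. □

### B.5 Global collapse

**Proposition 4 (Centered students).** *There are absolute $c,d_0>0$ such that, for $d\ge\max\{d_0,M+1\}$, every centered student with all weights at least $e^{-cd}$ has $\Gamma\le0$, with equality only if $p=\Pi$.*

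*Proof.* Put $B=e^{cd}$, so that $M\le B$ and $r_i^k\le B$. We choose first a large absolute $K$, then a small $c$, and finally $d_0$ so large that $B$ exceeds $d$ and all constants below. The exponents in $B^{O(1)}$ are absolute and do not depend on $K$ or $c$.

*Step 1 (closeness to $\Pi$ bounds the components).* Let $R_k^{(n)}=\prod_{i\le n}r_i^k$ and $R^{(n)}=\sum_kw_kR_k^{(n)}$. We claim that
$$\|R^{(n)}-1\|_1\le B^{-6}\quad\Longrightarrow\quad\mathbb E\big(R_k^{(n)}\big)^3\le8B^2\ \text{ for all }k.\tag{8}$$
Let $\mathcal E$ be the event that $R_k^{(j)}>2B$ for some $j\le n$. At the first such $j$, the value is at most $2B^2$. Stopping there gives $P^k(\mathcal E)\ge2B\,\Pi(\mathcal E)$. Hence
$$B^{-6}\ge p(\mathcal E)-\Pi(\mathcal E)\ge P^k(\mathcal E)/(2B).$$

Let $\chi$ be the third moment in (8). The complement of $\mathcal E$ contributes at most $4B^2$ to $\chi$. The product of the factors after the stopping index has third moment at most $\chi$, because each factor has third moment at least one. Thus
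$$\chi\le4B^2+4B^4P^k(\mathcal E)\,\chi\le4B^2+\chi/2,$$
which proves (8).

*Step 2 (students far from $\Pi$).* Suppose that $\|R-1\|_1>B^{-K}$, and let $n$ be the first index with $\|R^{(n)}-1\|_1>B^{-K}$. Applying (8) at $n-1$ gives $\mathbb E(R_k^{(n)})^3\le8B^4$, which is at most $1/\delta$ for small $c$.

Let $Q_k$ and $Q_k'$ be the majorants of $R_k^{(n)}$ and $\prod_{i>n}r_i^k$ from Lemma 5. Let $D_k$ and $D_k'$ be the positive parts of the amounts by which these products exceed their majorants. Define $\psi=\sum_kw_k(Q_k-\mathbb EQ_k)$. It lies within $4\delta$ of $R^{(n)}-1$ in $L^1$, so for small $c$,
$$\|\psi\|_2\ge B^{-K}/2,\qquad\|\psi\|_3\le B^{O(1)}.$$
Choose $\eta=B^{-2K-O(1)}$ with $\eta^2\mathbb E\psi^2\le1$ and $\eta(\mathbb E|\psi|^3+3\mathbb E\psi^2)\le\mathbb E\psi^2/2$. We use (1) with $y=\eta\psi$, so that $\mathbb E_qg\le2$. Subadditivity gives
$$G(Rg)\le\sum_kw_kQ_kQ'_kg+\sum_k\big[G(D_kQ'_kg)+G(D_k'Q_kg)+G(D_kD'_kg)\big].$$

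The properties of $G$ imply
$$G(xx'g)\le\delta^{-2/3}G(x)+G(\delta^{1/3}x')+\delta^{1/3}g,$$
so each bracket has $q$-expectation $O(\delta^{1/3})$. The first sum has degree at most $d$, and $Q_k'$ is independent of $Q_kg$ under $\Pi$. Its expectation is therefore at most $(1+\delta)\,\mathbb E[(1+\delta+\psi)g]$. Substituting in (1),
$$\Gamma\le-\eta\,\mathbb E\psi^2+\eta^2\big(\mathbb E|\psi|^3+3\mathbb E\psi^2\big)+O(M\delta^{1/3})\le-\eta B^{-2K}/8+O(B\delta^{1/3}).$$
This is negative when $c$ is small in terms of $K$ and $c_1$.

*Step 3 (students near $\Pi$).* From now on, $\|R-1\|_1\le B^{-K}$. By Lemma 2(iii), we may assume $s>0$. By (8) and Cauchy–Schwarz,
$$\mathbb ER_k^3\le8B^2,\qquad\sum_iv_i^k\le\mathbb ER_k^2\le3B.$$
Lemma 2(i) and $\mathbb E|R-1|^3\le9B^2$ now give
$$s^2\le\Lambda\le2M\|R-1\|_2^2\le2B\big(\|R-1\|_1\,\mathbb E|R-1|^3\big)^{1/2}\le6B^{2-K/2}.$$
Hence $s\le B^{2-K/4}$, and in particular $Bs\le1$.

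We use (1) with $y=\eta\phi$ and $\eta=B^{-3}$. By Lemma 2(i) and (ii),
$$\mathbb E[Rg]-1+\mathbb E_q[y+y^2]\le\big(-\eta+\eta^2(16B^2+1)\big)\|\phi\|_2^2\le-\frac\Lambda{4B^4}.\tag{9}$$
It remains to bound $\mathbb E_qG(Rg)-\mathbb E[Rg]$ by a smaller multiple of $\Lambda$.

*Step 4 (truncation).* Define
$$A_k=\prod_{i<M}r_i^k,\qquad N_k=\prod_{i\ge M}r_i^k,\qquad T_k=e_{\le6}\big((a_i^k)_{i\ge M}\big),\qquad W_k=|N_k-T_k|.$$
Since $N_k\ge0$, the negative part of $T_k$ is at most $\min(|T_k|,W_k)\le(1+|T_k|)G(W_k)$. Together with $N_k\le(T_k)_++W_k$, this gives
$$G(Rg)\le\sum_kw_kA_kT_kg+\sum_k\big[1+A_kg(2+|T_k|)\big]G(W_k).$$

By Step 3 and (5) with $\rho=1/B$, the norms $\|A_k\|_3$, $\|g\|_{12}$, and $\|T_k\|_{12}$ are at most $B^{O(1)}$. They are the same under $q$, because $A_k$ involves $M-1$ positions and the other two functions have bounded degree. Lemma 4, with $m=6$ and $\kappa=Bs$, gives $(\mathbb E_qG(W_k)^2)^{1/2}\le B^{O(1)}s^3$. By Hölder's inequality and $s^2\le\Lambda$,
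$$\mathbb E_qG(Rg)\le\sum_kw_k\,\mathbb E_q[A_kT_kg]+B^{O(1)}s\Lambda.\tag{10}$$
For fixed values of the first $M-1$ positions, $g$ has degree at most four and is orthogonal to $N_k-T_k$. Therefore
$$\sum_kw_k\,\mathbb E[A_kT_kg]=\mathbb E[Rg].\tag{11}$$

*Step 5 (passing from $q$ to $\Pi$).* We claim that
$$\big|\mathbb E_q[A_kT_kg]-\mathbb E[A_kT_kg]\big|\le B^{O(1)}e^{-d/2}\Lambda.\tag{12}$$
By expanding $g$, it suffices to prove this bound for $F=A_kT_k\,e_\alpha(a^l)\,e_{\alpha'}(a^{l'})$, where $\alpha,\alpha'\in\{0,2\}$ and $l,l'\le M$. Put
$$f_i=(1+z_ia_i^k)(1+\zeta a_i^l)(1+\xi a_i^{l'}),$$
with $z_i=1$ for $i<M$ and $z_i=z$ for $i\ge M$. Then $F$ is the sum over $j\le6$ of the coefficients of $z^j\zeta^\alpha\xi^{\alpha'}$ in $\Phi\Psi$, where
$$\Phi=\prod_{i\le M-2}f_i,\qquad\Psi=\prod_{i\ge M-1}f_i.$$
Thus $F$ is a sum of $O(1)$ products $UV$, in which $U$ is a coefficient of $\Phi$, and $V$ is a coefficient of $\Psi$ whose degree as a function of the positions is at most 11.

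The difference $UV-U_{\ge d-10}V_{\ge4}$ has degree at most $d$. Indeed, each of its terms has degree at most $(d-11)+11$ or at most $(M-2)+3$. *This is where the full hypothesis $d\ge M+1$ is used.* The remaining product has mean zero under $\Pi$, and each of its two factors has the same second moment under $q$ and $\Pi$. Hence
$$|\mathbb E_q[UV]-\mathbb E[UV]|\le\|U_{\ge d-10}\|_2\,\|V_{\ge4}\|_2.$$
By Cauchy's formula, at the cost of a factor $B^{O(1)}$, it suffices to bound $\|\Phi_{\ge d-10}\|_2$ and $\|\Psi_{\ge4}\|_2$ for $|z|=1$ and $|\zeta|=|\xi|=B^{-4}$.

For $i\le M-2$, we have $f_i=r_i^k(1+\omega_i)$ with $|\omega_i|\le B^{-2}$. Since $M\le B$, this gives $\|\Phi\|_2^2\le6B$ and $\prod_{i\le M-2}|\mathbb Ef_i|^2\ge1/2$. Apply (4) with $\kappa=\log(12B)\le2cd$. For small $c$,
$$\|\Phi_{\ge d-10}\|_2^2\le6B\,(4ec)^{d/2}\le6Be^{-d}.$$

For $i\ge M-1$, we have $|f_i-1|\le|a_i^k|+|a_i^l|+|a_i^{l'}|$. Each of these three functions has second moment at most $Bt_i$, so
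$$\operatorname{Var}f_i\le\mathbb E|f_i-1|^2\le9Bt_i.$$
The linear terms of $f_i$ have mean zero, and every higher term contains $\zeta$ or $\xi$. Hence $|\mathbb Ef_i-1|\le t_i$ and $\mathbb E|f_i|^2\le1+11Bt_i$. Since $t_{M-1}\le B$ and $Bs\le1$, (3) yields
$$\|\Psi_{\ge4}\|_2^2\le B^{O(1)}e_4(t_{M-1},t_M,\dots,t_L)\le B^{O(1)}(t_{M-1}s^3+s^4)\le B^{O(1)}\Lambda^2.$$
This proves (12).

*Step 6 (conclusion).* Combining (1) with (9)–(12),
$$\Gamma\le\Lambda\Big[-\frac1{4B^4}+B^{O(1)}\big(B^{2-K/4}+e^{-d/2}\big)\Big].$$
The bracket is negative when $K$ is large and $c$ is then small enough. □

**Proof of Theorem 1.** Let $\theta$ have weights at least $\tau$ and $\Gamma(\theta)\ge0$, and let $\theta'$ be its EM update. Recall that $2\le M\le1/\tau$. For large $C$, we have $d\ge d_0$, and (2) and (7) give
$$\mathrm{KL}(w'\|w)\le(M+1)e^{-c_1d}\le\tau^2/2.$$
By Pinsker's inequality, $w_k'\ge\tau/2\ge e^{-cd}$. Proposition 4 gives $\Gamma(\theta')\le0$, so every term in (2) vanishes. Hence $\theta'=\theta$ and $\Gamma(\theta)=0$, and the equality case of Proposition 4 gives $p=\Pi$. □

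**Proof of Theorem 3(ii).** Comparing a minimizer with the uniform collapsed student gives
$$\beta\,\mathrm{KL}(w\|\mathrm{unif})\le\Gamma(\theta).\tag{13}$$
By (7), for large $C$ this divergence is at most $1/(2M^2)$, so all weights are at least $1/(2M)$. After enlarging $C$, Theorem 1 applies with this floor. Both sides of (13) are then zero, which gives uniform weights and $p=\Pi$. □

### B.6 The explicit example: proof of Proposition 2

Let $\theta$ minimize $\mathcal L_\beta$, so that (13) holds, and let $\theta'$ be its EM update. The notation of App. B.1 refers to $\theta'$. Write $r_i^k=1+u_i^kx_i$, and note that $q/\Pi=1+\prod_ix_i$.

*Step 1 (the weights are balanced).* For $w_k'>0$, the law $q\gamma_k/w'_k$ has density at most $2/w_k'$ with respect to $\Pi$. Pinsker's inequality and the superadditivity of divergence from a product give
$$\sigma_k:=\sum_i(u_i^k)^2\le2\log(2/w_k').$$
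By the inequality of arithmetic and geometric means,
$$\Gamma(\theta')\le\mathbb E_qR-1\le\sum_kw'_k\prod_i|u_i^k|\le\sum_k2e^{-\sigma_k/2}(\sigma_k/L)^{L/2}\le16e^{-L/2}<2\cdot10^{-6}.$$
Equations (2) and (13), with Pinsker's inequality, give $w_k'\ge0.125-0.0032-0.001>0.12$ for every $k$. Hence $\sigma_k<6$.

*Step 2 (the cost of pair correlations).* Use (1) with $y=\phi/130$ and $G(Rg)\le Rg$. Lemma 2, with $b=2$ and $v=6$, gives
$$\Gamma(\theta')\le-\frac{\|\phi\|_2^2}{260}+\mathbb E\Big[Rg\prod_ix_i\Big]\le-\frac\Lambda{4160}+\mathbb E\Big[Rg\prod_ix_i\Big].$$

*Step 3 (the parity term).* The absolute Fourier coefficients of $\phi$ sum to at most $3L$. Those of $g$ sum to at most $(1+3L/130)^2\le(L/16)^2$. Since $g$ has degree at most four, only coefficients of $R$ on sets $S$ with $|S|\ge L-4$ contribute.

Such a set contains at least 21 positions $i\ge8$, on which $\sum(u_i^k)^2\le s/0.12$. The four smallest $|u_i^k|$ among them have product at most $s^2\le\Lambda$. Any $L-8$ of the other elements of $S$ contribute a product at most $(6/(L-8))^{(L-8)/2}\le2^{8-L}$, and all further factors are at most one. Thus
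$$\Big|\mathbb E\Big[Rg\prod_ix_i\Big]\Big|\le L^22^{-L}\Lambda\le2^{-22}\Lambda.$$

*Step 4 (conclusion).* Since $\Gamma(\theta')\ge\Gamma(\theta)\ge0$, Steps 2 and 3 force $s=0$. Lemma 2(iii) then gives $p'=\Pi$ and $\Gamma(\theta')=0$. By (2), $\theta=\theta'$, and by (13) the weights are uniform. □
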